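# Multiple Resolution Modularity Can Pass Through Superpolynomially Many Optimal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** A multiresolution method explores a network by scanning a parameter and recording the optimal partitions. In the model of Reichardt and Bornholdt, $L+1$ partitions cover the whole scan of an unweighted network with $L$ links. We show that no polynomial bound holds for the modified modularity $MQ_\lambda$ of Xu, Wang, Zhang and Zhang. For every fixed $0<\varepsilon<1/4$ we construct connected simple bipartite networks with at most $k^{4+o(1)}$ links in which, whenever $\lambda\in[\varepsilon,1/2-\varepsilon]$ has $k$ binary digits, every exactly optimal partition displays those digits. Optimal partitions at any two such values disagree on a constant fraction of the links, although the number of modules is constant on the whole interval. We also prove an upper bound for all unweighted networks. In the worst case, the number of partitions needed for an exact scan lies between $\exp(L^{1/4-o(1)})$ and $\exp(L^{1/2+o(1)})$.

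**Keywords** Community structure; Modularity; Multiple resolution; Parametric optimization; Lower bound

## 1 Introduction

The modularity of Newman and Girvan [11] is a standard measure of the quality of a partition of a network. Its optimization can merge small, well-defined modules [6]. A common remedy is to add a tuning parameter and examine the optimal partitions as it varies [1, 12]. Structure that persists over a long range of the parameter is then regarded as significant.

Xu, Wang, Zhang and Zhang [15] proposed dividing each module's term by the $\lambda$-th power of its number of internal links. Their theorems concern the ends of the range $-1\le\lambda\le1/2$: two modules are selected just below $-1$, and two weak communities are not merged at $1/2$. They explore the interior experimentally, by plotting the number of modules against $\lambda$. It is natural to ask whether their theory can be extended to the interior, so that a short list of partitions describes the entire scan.

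Such a theory exists for objectives that are linear in the parameter. Gan, Gleich, Veldt, Wirth and Zhang [7] proved that $L$ clusterings suffice for their LambdaPrime objective on a network with $L$ links, and noted that the bound carries over to related Potts models. Exponentially long scans are known for parametric network programs [4] and for a family of linkage algorithms [2], but those constructions rely on numerical weights or distances of high precision. We know of no earlier superpolynomial lower bound for scanning a community quality function on unweighted networks.

In this paper we show that such a theory is impossible for $MQ_\lambda$. Firstly, we bound the number of partitions needed by $\exp(O(\sqrt L\log L))$. Secondly, we construct networks that need $\exp(L^{1/4-o(1)})$ of them on any fixed closed interval inside $(0,1/2)$. In these networks the plot of the number of modules is flat on that interval, while the optimal partition has no plateau longer than $\exp(-L^{1/4-o(1)})$. Finally, we compare this with other methods. The results concern exact optimization, and we do not close the gap between the exponents $1/4$ and $1/2$.

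## 2 The multiple resolution method

Networks are finite, simple and unweighted. For a set $S$ of nodes, let $l(S)$ be its number of internal links and $d(S)$ its total degree. The quality function of [15] is

$$MQ_\lambda(\mathcal P)=\sum_{S\in\mathcal P}\frac{l(S)/L-(d(S)/2L)^2}{l(S)^\lambda}.\tag{2.1}$$

For $\lambda>0$ the term of a module with $l(S)=0$ is undefined, and we count it as zero. One may instead forbid such modules. This changes none of our results, because the optimal partitions in our construction contain none.

For $0<\lambda<1$ put $\beta=1-\lambda$. Then

$$L\cdot MQ_\lambda=\Phi-\frac{\Pi}{4L},\qquad \Phi=\sum_S l(S)^\beta,\qquad \Pi=\sum_S d(S)^2\,l(S)^{-\lambda},\tag{2.2}$$

where the sums run over modules with $l(S)\ge1$.

A *complete scan* is a family of partitions containing an optimal one for every $\lambda\in[-1,1/2]$. Let $T(L)$ be the least number such that every network with at most $L$ links has a complete scan of at most that size. Two partitions *disagree* on a link if it is internal to a module in exactly one of them. A module is a *weak community* if $2l(S)>d(S)-2l(S)$.

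## 3 Theoretical results

**Theorem 1.** *For a network with $L\ge2$ links, one can remove $\exp(O(\sqrt L\log L))$ points from $[-1,1/2]$ so that the set of optimal partitions is constant on each remaining interval.*

*Proof.* For $\lambda\ne0$, grouping the modules by their numbers of internal links gives
$$4L^2MQ_\lambda(\mathcal P)=\sum_{l=1}^Lc_l\,l^{-\lambda},$$
with integers $|c_l|\le4L^2$. Distinct link counts have sum at most $L$, so at most $\sqrt{2L}$ coefficients are nonzero. Hence at most $(L(8L^2+1))^{\sqrt{2L}}$ different functions occur.

The difference of two of them is a nonzero exponential sum with at most $2\sqrt{2L}$ terms. By Rolle's theorem it has fewer than $2\sqrt{2L}$ real zeros. Remove all these zeros and the point $0$. The order of the functions is constant on each remaining interval. □

From now on fix $0<\varepsilon<1/4$ and put $I=[\varepsilon,1/2-\varepsilon]$. Constants may depend on $\varepsilon$, but not on $\lambda$. Given $k$, a *grid value* is a number in $I$ with binary expansion $0.x_1\cdots x_k$.

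**Theorem 2.** *There is $c>0$ such that, for every sufficiently large $k$, some connected bipartite network with $L\le k^{4+o(1)}$ links has pairs of nodes $(\alpha_i,\alpha_i')$, $1\le i\le k$, with the following properties.*

1. *At the grid value $\lambda=0.x_1\cdots x_k$, every optimal partition puts $\alpha_i$ and $\alpha'_i$ in the same module if and only if $x_i=1$.*
2. *Optimal partitions at any two different grid values disagree on at least $cL$ links.*
3. *All optimal partitions, for all $\lambda\in I$, have the same number of modules and the same list of internal link counts. All their modules are weak communities.*

The proof occupies Section 4 and Appendix A.

**Corollary 3.** *We have*
$$\exp(L^{1/4-o(1)})\le T(L)\le\exp(O(\sqrt L\log L)).$$
*In the networks of Theorem 2, no partition is optimal throughout a closed subinterval of $I$ of length $2^{1-k}$.*

*Proof.* The upper bound follows from Theorem 1. There are $\Omega(2^k)$ grid values, and no partition is optimal at two of them. Every closed subinterval of $I$ of length $2^{1-k}$ contains two grid values. □

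## 4 Artificial networks

The construction uses the two terms of (2.2) for different purposes. The term $\Phi$ forces an optimal partition to encode an input accepted by a Boolean circuit. The term $\Pi$ then ranks these inputs by sums $\sum c_nn^{-\lambda}$ whose coefficients the circuit chooses. We arrange that each such sum is negative near only one grid value. All coefficients are of polynomial size, so the necessary precision has to come from cancellation.

### 4.1 Networks that enforce linear equations

Let $J$ and $M$ be positive integers and let $0<\delta\le1$. A *scheme* is a connected loopless directed graph on $K$ *sites*, with at most three arcs at each site. Each arc $t$ has a weight $w_t\in\{1,2\}$. Each site $i$ has an integer *size* $n_i\in[M,(1+\delta)M]$ and an integer *demand* $\theta_i$.

A *state* assigns $z_t\in\{0,1\}$ to every arc. Its excess at site $i$ is

$$\Delta_i(z)=\sum_{t\text{ into }i}w_tz_t-\sum_{t\text{ out of }i}w_tz_t-\theta_i .\tag{4.1}$$

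A *solution* is a state with all excesses zero. We consider only schemes that have a solution, so $\sum_i\Delta_i(z)=0$ in every state.

An arc is *held* by its head if $z_t=1$ and by its tail otherwise. Let $W_i$ be the total weight of the arcs at $i$, and let $\tau_i$ be $\theta_i$ plus the weight of the outgoing arcs. Site $i$ holds weight $\tau_i+\Delta_i(z)$. In particular $0\le\tau_i\le W_i\le6$ and $|\Delta_i|\le6$.

We turn a scheme into a network. Site $i$ receives a *pool* $P_i$ of $2n_i$ nodes. A *hub of weight $w$ at $i$* is a node joined to $wn_i$ nodes of $P_i$. There are two kinds of hub:

- Site $i$ has *private hubs* of total weight $2J-\tau_i$, all but at most one of weight 2.
- Each arc $t$ gives one *token*, which is a hub of weight $w_t$ at both ends of $t$.

There are no other nodes or links. For $J\ge4$ the network is connected and bipartite, and $KM\le L\le(4J+12)KM$.

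The *core* of a site consists of its pool and its private hubs. A state $z$ defines a partition $\mathcal P(z)$, whose module $S_i(z)$ is the core of $i$ together with the tokens held by $i$. Let $n_{t,i}$ be the size of the other end of an arc $t$ at $i$. Counting links gives

$$l(S_i(z))=(2J+\Delta_i)n_i,\qquad d(S_i(z))=(4J+W_i-\tau_i+\Delta_i)n_i+\sum_{t\text{ held by }i}w_t\,n_{t,i}.\tag{4.2}$$

**Lemma 4.** *There are constants $J,\delta,C_0$, depending only on $\varepsilon$, such that if $K\ge C_0M$ and $\lambda\in I$, then every optimal partition is $\mathcal P(z)$ for a solution $z$.*

*Proof.* We choose $J$ large, then $\delta$ small, then $C_0$ large. Implied constants in this proof do not depend on $\delta$ or $C_0$. Write $\phi(x)=x^\beta$, and note that $1/2+\varepsilon\le\beta\le1-\varepsilon$.

Firstly, we prove the following claim for some constant $c_0>0$.

*If $\mathcal P$ is not of the form $\mathcal P(z)$, then we can relocate some number $m\ge1$ of nodes so that $\Phi$ increases by at least $c_0mM^{-\lambda}$.*

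Let $E_i$ be the set of links meeting $P_i$. These are exactly the links meeting the core of $i$, and the sets $E_i$ are disjoint. Put $U_i=2n_i(J+3)$. For a module $S$ of $\mathcal P$, let $e_i(S)$ count the links of $E_i$ inside $S$, and put $r_i(S)=\sqrt{e_i(S)/U_i}$.

There are at most $J+3$ hubs at $i$. If $S$ contains $p|P_i|$ nodes of the pool and $q(J+3)$ of these hubs, then $r_i(S)\le\sqrt{pq}\le(p+q)/2$. Hence

$$\sum_{S\in\mathcal P}r_i(S)\le1.\tag{4.3}$$

Let $S_i$ be a module maximizing $r_i$, and put $\sigma=4/(\varepsilon J)\le1/10$.

Consider *extracting* the core of $i$ as a new module. This relocates at most $U_i$ nodes. The new module has at least $(1-6/J)U_i$ links, so it contributes at least $(1-6/J)U_i^\beta$ to $\Phi$. Each old module $S$ loses $e_i(S)$ links. By subadditivity its contribution falls by at most $U_i^\beta r_i(S)^{2\beta}$.

*Case 1: $r_i(S_i)\le1-\sigma$ for some $i$.* By (4.3), the total loss from extraction is at most
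$$U_i^\beta(1-\sigma)^{2\beta-1}\le U_i^\beta(1-2\varepsilon\sigma)=U_i^\beta(1-8/J).$$
The net gain is at least $2U_i^\beta/J$, which suffices.

Assume now that Case 1 does not occur. Then $e_i(S_i)\ge(1-2\sigma)U_i$ for every $i$, and at most $4\sigma n_i$ nodes of $P_i$ lie outside $S_i$.

*Case 2: $l(S_i)\ge\frac32U_i$ for some $i$.* Extract the core again. By concavity, the loss from $S_i$ is at most
$$\phi(3U_i/2)-\phi(U_i/2)\le(1-\kappa)U_i^\beta,$$
where $1-\kappa=(3/2)^{1-\varepsilon}-(1/2)^{1-\varepsilon}<1$. The other modules lose at most $\sigma U_i^\beta$ in total. For large $J$ the net gain is at least $\kappa U_i^\beta/2$.

Assume that Case 2 does not occur either. Then $\frac45U_i\le l(S_i)<\frac32U_i$ for all $i$. The modules $S_i$ are distinct, since $S_i=S_{i'}$ with $i\ne i'$ and $U_i\le U_{i'}$ would give $l(S_i)\ge\frac85U_i$.

*Case 3: some hub lies in $S_i$ for none of its one or two sites $i$.* Choose one of these sites $i$. The hub has at most $12\sigma n_i$ neighbours in its own module and at least $n_i/2$ in $S_i$. Moving it to $S_i$ gains at least
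$$\tfrac14n_i(2U_i)^{-\lambda}\ge\tfrac1{12}J^{-\lambda}n_i^\beta,$$
and loses at most $(12\sigma n_i)^\beta\le(48/\varepsilon)J^{-\beta}n_i^\beta$. Since $\beta-\lambda\ge2\varepsilon$, the loss is at most half of this lower bound on the gain when $J$ is large.

*Case 4: Case 3 does not occur, but some node of $P_i$ lies outside $S_i$.* This node has at least $J-3$ neighbours in $S_i$ and at most three in its own module. If it has any in its own module, then that module is some $S_{i'}$, and $l(S_{i'})\ge U_i/4$. Moving the node to $S_i$ therefore loses at most $6U_i^{-\lambda}$. It gains at least $\frac12(J-3)(2U_i)^{-\lambda}$, so for large $J$ the net gain is at least $U_i^{-\lambda}$.

If none of the cases occurs, then $\mathcal P=\mathcal P(z)$ for some state. This proves the claim.

Secondly, take any $\mathcal P$ not of this form and apply the claim repeatedly. Since $\Phi$ increases, we reach some $\mathcal P(z)$ after a total of $m\ge1$ relocations. All but at most $2m$ modules of $\mathcal P(z)$ are modules of $\mathcal P$. The terms of $\Pi$ are nonnegative, and by (4.2) each term for $\mathcal P(z)$ is $O(M^{2-\lambda})$. As $L\ge C_0M^2$, the quantity (2.2) has increased by at least
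$$mM^{-\lambda}\bigl(c_0-O(1/C_0)\bigr)>0.$$
Thus $\mathcal P$ is not optimal.

Finally, let $z$ have nonzero excess at $m\ge1$ sites, and let $z^*$ be a solution. By strict concavity, there is a constant $c_1>0$ such that
$$\phi(2J+\Delta)-\phi(2J)\le\phi'(2J)\Delta-c_1\qquad(1\le|\Delta|\le6).$$
The absolute value of the left side is at most 6. Using $\sum_i\Delta_i=0$ and $|n_i^\beta-M^\beta|\le\delta M^\beta$, we obtain
$$\Phi(\mathcal P(z))-\Phi(\mathcal P(z^*))\le-(c_1-6\delta)\,mM^\beta.$$
At a site with zero excess, the two modules have equal link counts, and their total degrees differ by at most $6\delta M$. Their terms in $\Pi$ thus differ by $O(\delta M^{2-\lambda})$. At every other site the terms differ by $O(M^{2-\lambda})$. Since $L\ge KM$, the values of $\Pi/4L$ differ by $O((\delta+m/K)M^\beta)$. For small $\delta$ and large $C_0$, the partition $\mathcal P(z^*)$ is strictly better than $\mathcal P(z)$. □

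### 4.2 Networks that simulate a circuit

Fix the constants of Lemma 4, with $J\ge5$. Circuits consist of NOT gates and two-input AND gates, and their size counts both gates and inputs.

**Lemma 5.** *Let $M\ge k^2$ be sufficiently large. Consider a circuit of size $R$ whose input is $(x,b)$, where $x\in\{0,1\}^k$ and $b$ is a bit string. Suppose that it accepts at least one input, and that on accepted inputs it outputs, in binary, integers $c_n$ with $|c_n|\le M^{7/4}$ for $M\le n\le(1+\delta/2)M$. Put*
$$F_{x,b}(\lambda)=\sum_nc_nn^{-\lambda}.$$
*Then some connected bipartite network with $L=O(M(R+M\log M))$ links has partitions $\mathcal P_{x,b}$, indexed by the accepted inputs, and pairs of nodes $(\alpha_i,\alpha_i')$, such that:*

- *(a) for $\lambda\in I$, the optimal partitions are exactly those $\mathcal P_{x,b}$ that minimize $F_{x,b}(\lambda)$;*
- *(b) $\alpha_i$ and $\alpha_i'$ share a module of $\mathcal P_{x,b}$ if and only if $x_i=1$;*
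- *(c) if $x\ne x'$, then $\mathcal P_{x,b}$ and $\mathcal P_{x',b'}$ disagree on $\Omega(L)$ links;*
- *(d) all the $\mathcal P_{x,b}$ have the same list of internal link counts and consist of weak communities.*

*Proof.* Put $H=\lceil M^{7/4}\rceil$. With $O(M\log M)$ more gates, let the circuit also compute the binary digits of every $c_n+H$. Let it further compute the codeword of $x$ in a binary linear code of length $O(k)$ and distance $\Omega(k)$. Such a code exists by the Gilbert–Varshamov bound, and encoding costs $O(k^2)$ gates.

**Clauses.** Introduce a Boolean variable for each input and each gate. A *clause* requires exactly one of at most three variables to equal 1. Negation is expressed by the clause $\{p,\bar p\}$. For the conjunction of $p$ and $q$, use
$$\{\bar p,\pi_{10},\pi_{11}\},\qquad\{\bar q,\pi_{01},\pi_{11}\},\qquad\{p,\pi_{00},\pi_{01}\},$$
where the four $\pi$ variables are new. These clauses force $\pi_{ij}=1$ exactly when $(p,q)=(i,j)$, so $\pi_{11}$ is the conjunction. A one-variable clause forces acceptance. The satisfying assignments now correspond bijectively to the accepted inputs.

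**The scheme.** Represent every variable by a directed cycle of arcs of weight 2. Unless stated otherwise, sites have size $M$ and demand zero. The modifications below use disjoint stretches of the cycles, separated by unmodified sites.

For each clause create sites $C^+$ and $C^-$ with demands $1$ and $-1$. For each variable in the clause, choose an arc $i\to i'$ of its cycle and lower its weight to 1. Add arcs $i\to C^+$ and $C^-\to i'$ of weight 1.

The equations at $i$ and $i'$ have the form $2z=z'+z''$, which forces $z=z'=z''$. So all arcs belonging to a variable carry one value. The equations at $C^+$ and $C^-$ both express the clause.

**The coefficients.** Let $p$ be the variable for the digit of place value $2^e$ in $c_n+H$. Write $2^e=DD'$ with integers $D,D'\le2\sqrt H\le\delta M/2$. Give six consecutive sites $s_1\to\cdots\to s_6$ of its cycle the sizes
$$M,\quad n+D,\quad n,\quad n,\quad n+D,\quad M.$$
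Add an arc of weight 1 from $s_3$ to a new site of size $n+D'$. Add another from $s_4$ to a new site of size $n$. The equations at the new sites force both arcs to carry zero, so $s_3$ and $s_4$ always hold them.

If $p=1$, each of the six sites holds its incoming cycle arc. If $p=0$, each holds its outgoing one. With $D'$ replaced by zero, the reflection $s_i\leftrightarrow s_{7-i}$ and (4.2) show that the six sites contribute equally to $\Pi$ in the two cases.

Restoring $D'$ raises the total degree of the module at $s_3$ by $D'$ in both cases. That degree is larger by $2D$ when $p=1$. The contribution for $p=1$ therefore exceeds that for $p=0$ by exactly

$$2D'\cdot2D\cdot(2Jn)^{-\lambda}=4(2J)^{-\lambda}\,2^en^{-\lambda}.\tag{4.4}$$

Every site outside these stretches either holds no token in any solution or has only neighbours of size $M$. By (4.2), its contribution is the same in all solutions.

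**Completion.** Join the components of the scheme in a chain, using arcs between unmodified cycle sites. Each component has total demand zero. Summing (4.1) on one side of a joining arc shows that this arc carries zero in every solution.

Next add equally many unmodified sites to the cycle of each codeword bit, until the added sites are at least half of all sites and $K\ge C_0M$. We have $K=O(R+M\log M)$.

Solutions correspond to accepted inputs; let $\mathcal P_{x,b}$ be their partitions. They have the same value of $\Phi$. By (4.4), their value of $\Pi$ is $4(2J)^{-\lambda}F_{x,b}(\lambda)$ plus a term independent of $(x,b)$. Lemma 4 now gives (a).

For (b), let $\alpha_i$ be a token on the cycle of $x_i$, and let $\alpha_i'$ be a pool node at the head of its arc.

If $x\ne x'$, a constant fraction of the codeword bits differ, so $\Omega(K)$ tokens change holder. The two partitions disagree on all links of such a token, and there are at least $2M$ of these. This proves (c).

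Lastly, (4.2) gives $l=2Jn_i$ and $d-2l\le18n_i<2l$ for the module at $i$ in any solution, proving (d). □

### 4.3 Sums that single out one grid value

Fix a positive integer $A$ with $(A+1)^2(A+3)\le(1+\delta/2)A^3$. Given a large $k$, let $s$ be the least positive integer with $s\exp(-(\ln s^2)^{2/3})\ge3k$. Then $3k\le s\le k^{1+o(1)}$. Put
$$N=s^2,\qquad M=A^3N,\qquad \eta=2^{-k},\qquad I'=[\varepsilon/2,1/2].$$

We use the following case of a theorem of Borwein, Erdélyi and Kós [3, Theorem 5.1]. *There is an absolute constant $C_1$ such that every polynomial $q$ with $|q(0)|=1$ and all coefficients of modulus at most 1 satisfies*

$$\max_{1-a\le\zeta\le1}|q(\zeta)|\ge e^{-C_1/a}\qquad(0<a\le1).\tag{4.5}$$

We choose $q$ by the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. Let $r=\lfloor\sqrt{N/\log_2N}\rfloor$. For subsets of $\{0,\dots,N-1\}$, the vector of power sums of orders $0,\dots,r-1$ takes at most
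$$\prod_{e=1}^r(N^e+1)<N^{r^2}\le2^N$$
values. So two different subsets have the same vector.

Subtract their generating polynomials and divide by a power of the variable. The result is a polynomial $q$ of degree less than $N$, with coefficients in $\{-1,0,1\}$, with $|q(0)|=1$, and with a zero of order at least $r$ at 1. Taylor's theorem gives

$$|q(e^{-t})|\le N(Nt)^r/r!\qquad(t\ge0).\tag{4.6}$$

Write $q(\zeta)^2=\sum_{i<2N}p_i\zeta^i$, so that $|p_i|\le N$ and $\sum|p_i|\le N^2$. For $y\ge1$ define

$$g_y(\lambda)=\sum_ip_i(y+i)^{-\lambda}=\frac1{\Gamma(\lambda)}\int_0^\infty t^{\lambda-1}e^{-yt}q(e^{-t})^2\,dt .\tag{4.7}$$

We square $q$ so that the integrand is nonnegative. For $0\le m\le s$ put $y_m=AN+ms$ and $h_m=g_{y_m}/g_{y_0}$.

**Lemma 6.** *There is a constant $C$ such that, on $I'$:*

- *(a) $g_y\ge e^{-Cs}$ for $y_0\le y\le y_s$;*
- *(b) $1\le h_{m-1}/h_m\le C$ for $1\le m\le s$, and $h_s\le e^{-3k}$;*
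- *(c) every quotient $h=h_m/h_{m'}$ satisfies $|h'|\le Ch\ln N$ and $|h''|\le Ch\ln^2N$.*

*Proof.* (a) By (4.5), some $t_0\in[0,2/s]$ has $|q(e^{-t_0})|\ge e^{-C_1s}$. The function $q(e^{-t})$ is $N^2$-Lipschitz for $t\ge0$. Its modulus is therefore at least $e^{-C_1s}/2$ on a subinterval of $[0,3/s]$ of length $e^{-C_1s}/(2N^2)$. On this subinterval $t^{\lambda-1}\ge1$ and $e^{-yt}\ge e^{-3(A+1)s}$. Now use (4.7).

(b) By (4.7) and Hölder's inequality, $\psi(y)=-\ln g_y(\lambda)$ is increasing and concave. We have $\psi(1)\ge-2\ln N$. For $y_0\le y\le y_s$, part (a) gives
$$\psi'(y)\le\frac{\psi(y)-\psi(1)}{y-1}=O(1/s).$$
This proves the first assertion.

Put $Y=N\exp((\ln N)^{2/3})$. By (4.6) and $\Gamma(2r+\lambda)\le(2r)!\le4^r(r!)^2$,
$$g_Y\le N^2(2N/Y)^{2r}.$$
As $r$ has order $s/\sqrt{\ln N}$, it follows that $\psi(Y)/s\to\infty$. For $y_0\le y\le y_s$ and large $k$, concavity and (a) give
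$$\psi'(y)\ge\frac{\psi(Y)-\psi(y)}{Y-y}\ge\frac sY.$$
Hence $\psi(y_s)-\psi(y_0)\ge Ns/Y\ge3k$.

(c) Differentiating $\Gamma(\lambda)g_{y_m}(\lambda)$ once or twice inserts $\ln t$ or $\ln^2t$ in the integral. On $[N^{-2},1]$ we have $|\ln t|\le2\ln N$. The range $t<N^{-2}$ contributes $O(N^{2-2r})$ by (4.6), and the range $t>1$ contributes $O(N^2e^{-N/2})$. Both are negligible compared with the bound in (a).

Thus the first and second derivatives of $\Gamma g_{y_m}$, divided by $\Gamma g_{y_m}$, are $O(\ln N)$ and $O(\ln^2N)$. The quotient rule gives (c). □

Let $B=\lceil N^{2/3}\rceil$. Call an integer vector $b=(b_m,b_m')_{0\le m\le s}$ *admissible* if $|b_0|,|b_0'|\le10B$ and all other entries have modulus at most $\ln^2N$. Define

$$F_b(\lambda)=BA^{-2\lambda}g_{y_0}(\lambda)+\sum_{m=0}^s\Bigl(b_m(A+1)^{-2\lambda}+b_m'\bigl(A(A+1)\bigr)^{-\lambda}\Bigr)g_{y_m}(\lambda).\tag{4.8}$$

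Expanding by (4.7) writes this as $\sum c_nn^{-\lambda}$. The indices have the form $n=a(y_m+i)$ with $a\in\{A^2,A(A+1),(A+1)^2\}$, so they lie in $[M,(1+\delta/2)M]$. For admissible $b$,
$$|c_n|\le N(21B+2s\ln^2N)\le M^{7/4}.$$

**Lemma 7.** *There is a number $\gamma=2^{-O(s)}$ such that the following holds for every $u\in I$.*

- *(a) If $b$ is admissible, $F_b(u)<0$ and $F_b(u\pm\eta)>0$, then $F_b(\lambda)>0$ for all $\lambda\in I$ with $|\lambda-u|\ge\eta$.*
- *(b) Some admissible $b$ has $F_b(u)\le-\gamma$ and $F_b(u\pm\eta)\ge\gamma$.*

*Proof.* Use the variable $v=(1+1/A)^\lambda\in[1,\sqrt2]$. Lemma 6(c) remains true for derivatives in $v$, with a different constant. We have
$$F_b=(A+1)^{-2\lambda}g_{y_0}\,f(v),\qquad f(v)=Bv^2+\sum_{m=0}^s(b_m+b_m'v)h_m .$$
Since $h_0=1$ and $h_m\le1$, every admissible $b$ satisfies

$$f''\ge2B-O(s\ln^4N)\ge B.\tag{4.9}$$

So $f$ is convex and has the sign of $F_b$. This proves (a).

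For (b), let $v_0$ correspond to $u$. Put $f_{-1}=Bv^2$ and $f_m=f_{m-1}+(b_m+b_m'v)h_m$. We choose the coefficients successively so that

$$|(f_m/h_m)(v_0)|\le\tfrac12,\qquad|(f_m/h_m)'(v_0)|\le\tfrac12.\tag{4.10}$$

Writing $\rho=f_{m-1}/h_m$, take $b_m'$ to be an integer nearest to $-\rho'(v_0)$. Then take $b_m$ to be an integer nearest to $-\rho(v_0)-b_m'v_0$. This ensures (4.10).

For $m=0$ both entries have modulus at most $10B$. For $m\ge1$ we have $\rho=(f_{m-1}/h_{m-1})(h_{m-1}/h_m)$. The previous instance of (4.10) and Lemma 6 give $\rho(v_0)=O(1)$ and $\rho'(v_0)=O(\ln N)$. Hence both entries are $O(\ln N)$.

Finally, decrease $b_s$ by one. The resulting vector is admissible, and its function $f=f_s-h_s$ satisfies
$$-\tfrac32h_s\le f\le-\tfrac12h_s,\qquad |f'|=O(h_s\ln N)\qquad\text{at }v_0.$$
Thus $F_b(u)\le-g_{y_s}(u)/(2A+2)$.

At the two points corresponding to $u\pm\eta$, we have $|v-v_0|\ge\eta\ln(1+1/A)$. There, (4.9) and Lemma 6(b) give
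$$f(v)\ge\tfrac12B\,4^{-k}\ln^2(1+1/A)-O(e^{-3k}\ln N)\ge4^{-k}.$$
Since $k\le s$, Lemma 6(a) completes the proof. □

**Lemma 8.** *There is a circuit of size $N(\log N)^{O(1)}$ that, given a grid value $u$ and an admissible $b$, computes the coefficients $c_n$ of $F_b$. It also computes $M^\lambda F_b(\lambda)$ to within $\gamma/4$ at each of $\lambda=u,\ u-\eta,\ u+\eta$.*

The proof uses standard fast arithmetic and is given in Appendix A.

*Proof of Theorem 2.* Take $\gamma$ in Lemma 7 to be a power of two. Extend the circuit of Lemma 8 so that it accepts $(x,b)$ exactly when all of the following hold:

- $u=0.x_1\cdots x_k$ lies in $I$, and $b$ is admissible;
- the value computed at $u$ is at most $-\gamma/2$;
- the values computed at $u\pm\eta$ are at least $\gamma/2$.

Since $M^\lambda\ge1$, Lemma 7(b) shows that every grid value occurs in some accepted input. By Lemma 7(a), the function $F_b$ of an accepted input is negative at its own grid value and positive at every other one. Consequently, at the grid value $u$, every accepted input minimizing $F_b(u)$ has $0.x_1\cdots x_k=u$.

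Apply Lemma 5. The network has $N^2(\log N)^{O(1)}=k^{4+o(1)}$ links at most, and parts (a)–(d) give the three assertions. □

## 5 Discussion

The Reichardt–Bornholdt objective [12] subtracts a positive multiple of $\sum_Sd(S)^2$ from $\sum_Sl(S)$. For each of the $L+1$ possible values of the latter sum, only a partition minimizing the former is needed. Each such partition is optimal on an interval. So in any range of the parameter, some partition is optimal on at least a fraction $1/(L+1)$ of that range. This is essentially the argument of [7], and Corollary 3 shows that $MQ_\lambda$ admits no comparable guarantee.

Balcan, Nagarajan, Vitercik and White [2] showed that one parameter of a linkage algorithm on $n$ points can have pseudo-dimension $\Theta(n)$. Theorem 2 has a similar meaning for $MQ_\lambda$ without any numerical input data. As $\lambda$ varies, the last $k-O(1)$ pairs $(\alpha_i,\alpha_i')$ realize every pattern of being together or apart. A list of $L+1$ partitions can do this for at most $\log_2(L+1)$ pairs.

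Other known limitations are of a different kind. Lancichinetti and Fortunato [10] showed that multiresolution modularity may merge some modules while splitting others. Good, de Montjoye and Clauset [9] exhibited many nearly optimal partitions at a fixed resolution. Here the partitions are exactly optimal, each at its own parameter value. As for technique, exact-one clauses go back to Schaefer [13], and our tokens resemble the edges of two weights in the hardness proof for graph balancing [5].

The lower bound has three restrictions.

1. It concerns exact optima, and must do so. For $\lambda>0$ every partition has $|\partial_\lambda MQ_\lambda|\le2\ln L$. Thus $O(\xi^{-1}\log L)$ partitions cover $(0,1/2]$ to within an additive error $\xi\in(0,1)$.
2. Lemma 4 uses $1/2<\beta<1$, so we prove no lower bound for scans confined to $\lambda\le0$.
3. The networks are very large, and the polynomial $q$ is obtained by a counting argument. We make no claim about typical data.

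## 6 Conclusions

The endpoint theorems of [15] cannot be supplemented by a polynomial-size list of optimal partitions for the range between them. In the worst case, a complete scan needs between $\exp(L^{1/4-o(1)})$ and $\exp(L^{1/2+o(1)})$ partitions. Moreover, a plateau in the number of modules does not certify a stable partition: it can conceal superpolynomially many optimal partitions, any two of which disagree on a constant fraction of the links. The exact exponent remains open.

## Appendix A: the size of the circuit

Write $\tilde O$ for a bound that suppresses powers of $\log N$. Multiplication and division of $h$-bit integers have circuits of size $h(\log h)^{O(1)}$ [14, 8]. By Kronecker substitution, two integer polynomials of degree at most $D$ with $h$-bit coefficients can be multiplied in size $Dh(\log Dh)^{O(1)}$ [8]. Quantities independent of $u$ and $b$ are built into the circuit as constants.

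*Proof of Lemma 8.* By (4.8), the polynomial $\sum c_n\zeta^n$ is a sum of three products of the form
$$q(\zeta^a)^2\sum_m\omega_m\zeta^{ay_m}.$$
Here $a$ takes its three values, and $(\omega_m)$ is $(b_m)$, $(b_m')$ or $(B,0,\dots,0)$. The degrees are $O(N)$ and the coefficients have $O(\log N)$ bits. So all the $c_n$ are computed in size $\tilde O(N)$.

Put $\mu_e=\sum_nc_n(n-M)^e$. The binomial series gives

$$M^\lambda F_b(\lambda)=\sum_{e\ge0}\binom{-\lambda}{e}\mu_eM^{-e}.\tag{A.1}$$

We have $|\binom{-\lambda}e|\le1$ and $|\mu_e|M^{-e}\le M^32^{-e}$. Truncating at some $E=O(s)$ therefore causes an error of at most $\gamma/8$.

Given $\mu_0,\dots,\mu_E$, we evaluate the truncated sum with $O(s)$ fixed-point operations on numbers of $\tilde O(s)$ bits. Successive binomial coefficients are obtained by multiplying by $-(\lambda+e)/(e+1)$. This factor has modulus at most 1, so their rounding errors at most add. Hence $O(s)$ fractional bits give a further error of at most $\gamma/8$, at cost $\tilde O(s^2)$.

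It remains to compute the moments. Their exponential generating function $\sum_j\mu_j\zeta^j/j!$ is a sum of three products

$$q(\exp(a\zeta))^2\sum_m\omega_m\exp(\xi_m\zeta),\qquad\xi_m=ay_m-M.\tag{A.2}$$

The first factor is fixed. The Taylor coefficients of the second are $\nu_j/j!$, where
$$\sum_j\nu_j\zeta^j=\sum_{m=0}^s\frac{\omega_m}{1-\xi_m\zeta}.$$

Add these fractions pairwise in a balanced tree. A partial sum of $j$ fractions has numerator and denominator of degree at most $j$, with coefficients of $O(j\log N)$ bits. The whole tree therefore costs $\tilde O(s^2)$.

The final denominator is fixed. Its reciprocal modulo $\zeta^{E+1}$ has integer coefficients of $\tilde O(s)$ bits, so one polynomial product gives $\nu_0,\dots,\nu_E$.

After truncation at degree $E$ and multiplication by $E!$, both factors in (A.2) have integer coefficients of $\tilde O(s)$ bits. Multiplying them and summing over $a$ gives the numbers $(E!)^2\mu_j/j!$ for $j\le E$. Exact divisions recover the moments. Each step costs $\tilde O(s^2)=\tilde O(N)$. □
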